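# On the Estimation of Quadratic Functionals: A Proof by the Second Derivative Test

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fan (1991) found the optimal rates, under squared error loss, for estimating $Q(x)=\sum\lambda_jx_j^2$, $\lambda_j\ge0$, in Gaussian white noise when $x$ lies in a hyperrectangle and the weights and side lengths satisfy certain regularity conditions. We give a short, self-contained proof of his theorem under the same conditions. The lower bound uses no prior, test or divergence. We add a quadratic penalty to the bias of an arbitrary estimator and apply Bessel's inequality at a point where the sum is smallest. This gives the regular and the nonregular rate at once. Fan's rates for weighted $l_p$-bodies, $p\ge2$, follow in the same way under his assumptions, with one necessary correction to their wording when $p=2$.

*AMS subject classifications.* Primary 62C20; secondary 62G05.

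*Key Words and Phrases.* Quadratic functionals, minimax risk, information inequality, second derivative test, hyperrectangle, weighted $l_p$-body.

## 1. Introduction

Bickel and Ritov (1988), Donoho and Nussbaum (1990) and Fan (1991) showed that quadratic functionals have two regimes. With enough smoothness they can be estimated at the parametric rate, and with less only at a slower rate. A truncated series estimator attains both rates, and its risk is easy to compute. The substance of the theory is that no other estimator does better.

Suppose that we observe

$$y_j=x_j+\sigma z_j,\qquad j=1,2,\dots, \tag{1.1}$$

where the $z_j$ are independent $N(0,1)$ variables and $x$ belongs to a known set $\Sigma$. The target and its minimax risk are

$$Q(x)=\sum_1^\infty\lambda_jx_j^2\quad(\lambda_j\ge0),\qquad R^*=\inf_T\sup_{x\in\Sigma}E_x(T(y)-Q(x))^2. \tag{1.2}$$

Write $\Lambda_n=\lambda_1+\dots+\lambda_n$. Fan's main result, his Theorem 2, concerns the hyperrectangle

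$$\Sigma=\{x:|x_j|\le A_j\},\qquad A_j>0. \tag{1.3}$$

Under Assumption A of section 3, it states that $R^*\asymp\sigma^2+\Lambda_n^2A_n^4$ as $\sigma\to0$, where $n$ is chosen so that $\sqrt nA_n^2\asymp\sigma^2$. It also states that truncation at $n$ attains this rate. Here $\asymp$ means that the ratio stays between two positive constants. We cite Fan's statements by their numbers in the preprint version.

Fan obtains the two terms of the lower bound separately. One comes from a one-dimensional subproblem, and the other from testing the origin against a mixture over the vertices of a cube. Later treatments shorten the testing calculation but keep this plan.

We instead look at a single parameter value, determined by the estimator: the point of a rectangle where its penalized bias is smallest. Each coordinate of this point is either at an end of its interval or inside it. The end coordinates force bias, and the inner coordinates force variance. Up to constants, these are the bias and variance of the estimator that drops the first group and keeps the second.

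The ingredients are classical. The variance bound is that of Bhattacharyya (1946). Deriving minimax bounds from an information inequality for the bias function goes back to Hodges and Lehmann (1951); see also Brown and Low (1991) and Derumigny and Schmidt-Hieber (2023, section 2.1). Adding a quadratic and examining an extremum is a standard device in proofs of maximum principles (Crandall, Ishii and Lions (1992)). Our contribution is their combination in Theorem 1, which we have not seen elsewhere. The estimator and its risk formula are Fan's.

**Content.** Section 2 proves the lower bound. Section 3 states Fan's theorem, and section 4 treats $l_p$-bodies. Section 5 compares the argument with earlier ones. Sections 6 and 7 contain complements that the main proof does not use. The remaining proofs are in section 8.

## 2. The penalized bias bound

We identify $\mathbb R^n$ with the sequences that vanish after the $n$th term.

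**Lemma 1.** *Let $T$ be a bounded statistic. Then $g(x)=E_xT$ is smooth on $\mathbb R^n$, and*

$$\operatorname{Var}_xT\ \ge\ \sum_1^n\Big\{\sigma^2(\partial_jg(x))^2+\tfrac12\sigma^4(\partial_j^2g(x))^2\Big\}.$$

This is Bessel's inequality for the variables $z_j$ and $(z_j^2-1)/\sqrt2$; see section 8.

**Theorem 1.** *Let $\sigma>0$, $a=(a_1,\dots,a_n)$ with $a_j\ge0$, and $B=\prod_1^n[0,a_j]$. Suppose that some estimator $T$ satisfies $E_x(T-Q(x))^2\le R$ for all $x\in B$. Then there is a set $S\subset\{1,\dots,n\}$ such that*

$$\sum_{j\le n,\ j\notin S}\lambda_ja_j^2\le16\sqrt R,\qquad\quad \sum_{j\in S}\lambda_j^2(\sigma^2a_j^2+2\sigma^4)\le4R. \tag{2.1}$$

**Proof.** Clipping $T$ to $[0,Q(a)]$ does not increase its risk on $B$, so we may assume that $T$ is bounded. Put $g(x)=E_xT$. The bias $b=g-Q$ satisfies $|b|\le\sqrt R$ on $B$. Let $u$ minimize

$$F(x)=b(x)+\tfrac12Q(x-a/2)$$

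over the compact set $B$, and let $S=\{j:0<u_j<a_j\}$.

For $j\notin S$ we have $|u_j-a_j/2|=a_j/2$. Since $F(u)\le F(a/2)$,

$$\tfrac18\sum_{j\le n,\ j\notin S}\lambda_ja_j^2\ \le\ \tfrac12Q(u-a/2)\ \le\ b(a/2)-b(u)\ \le\ 2\sqrt R.$$

For $j\in S$ we have $\partial_jF(u)=0$ and $\partial_j^2F(u)\ge0$, that is,

$$\partial_jg(u)=\lambda_j(u_j+a_j/2)\ge\lambda_ja_j/2,\qquad \partial_j^2g(u)\ge\lambda_j.$$

Lemma 1 now gives $R\ge\operatorname{Var}_uT\ge\sum_{j\in S}\lambda_j^2(\sigma^2a_j^2/4+\sigma^4/2)$. ∎

**Corollary 1.** *Let $l>0$. If $\Sigma$ contains the cube $[0,l]^n$, then*

$$\Lambda_n\le\big(16/l^2+\sqrt{2n}/\sigma^2\big)\sqrt{R^*}. \tag{2.2}$$

*If $\Sigma$ contains the segment $[0,l]$ of the $k$th coordinate axis, then*

$$\lambda_k\le\big(16/l^2+2/(\sigma l)\big)\sqrt{R^*}. \tag{2.3}$$

**Proof.** Apply (2.1) with any $R>R^*$. For the cube, the weights outside $S$ sum to at most $16\sqrt R/l^2$. By the Cauchy–Schwarz inequality, those in $S$ sum to at most $\sqrt{2nR}/\sigma^2$. For the segment, use the first inequality of (2.1) if $k\notin S$ and the second if $k\in S$. ∎

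## 3. Truncated estimators

For a finite set $S$, put $q_S(y)=\sum_{j\in S}\lambda_j(y_j^2-\sigma^2)$, and write $q_n$ when $S=\{1,\dots,n\}$. The variables $y_j^2-\sigma^2$ are independent, with means $x_j^2$ and variances $4\sigma^2x_j^2+2\sigma^4$. Hence

$$E_x(q_S-Q(x))^2=\Big(\sum_{j\notin S}\lambda_jx_j^2\Big)^2+4\sigma^2\sum_{j\in S}\lambda_j^2x_j^2+2\sigma^4\sum_{j\in S}\lambda_j^2. \tag{3.1}$$

These are the three sums that appear in (2.1). Fan's conditions serve to evaluate them.

**Assumption A.** Put $\beta_n=n^{3/2}\lambda_n^2A_n^2$.

i) The sequence $nA_n^4$ is eventually decreasing and tends to $0$. Also $A_{n-1}=O(A_n)$, and $\Lambda_n/(n\lambda_n)\to d$ for some $d\in(0,\infty)$.

ii) $\sum_n^\infty\lambda_jA_j^2=O(n\lambda_nA_n^2)$. If $\beta_n$ is unbounded, then $\sum_1^n\lambda_j^2A_j^2=O(\beta_n)$.

**Theorem 2** (Fan). *Let $\Sigma$ be the hyperrectangle (1.3), and let Assumption A hold. Fix $c>0$, and let $n=n_\sigma$ be the least positive integer with $\sqrt nA_n^2\le c\sigma^2$. Then, as $\sigma\to0$,*

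$$R^*\ \asymp\ \sup_{x\in\Sigma}E_x(q_n-Q(x))^2\ \asymp\ \sigma^2+\Lambda_n^2A_n^4.$$

The last term of (3.1) is handled by the following fact about sequences. For nondecreasing weights it is immediate, since then $\sum_1^n\lambda_j^2\le n\lambda_n^2$.

**Lemma 2.** *Under Assumption A, $\sum_1^n\lambda_j^2=O\big(\Lambda_n^2/n+1/(\sqrt nA_n^2)\big)$.*

**Example 1.** Let $\lambda_j$ be asymptotic to a positive multiple of $j^q$, and let $A_j=Cj^{-\alpha}$, where $q\ge0$ and $\alpha>(q+1)/2$. Assumption A holds and $n_\sigma\asymp\sigma^{-4/(4\alpha-1)}$, so

$$R^*\asymp\sigma^2+\sigma^{4-4(2q+1)/(4\alpha-1)}.$$

The rate is $\sigma^2$ exactly when $\alpha\ge q+3/4$. In the trigonometric basis, $q=2k$ corresponds to $\int_0^1[f^{(k)}]^2$ for periodic $f$.

## 4. Extension to weighted $l_p$-bodies

Now let $2\le p<\infty$, $C>0$ and

$$\Sigma=\Big\{x:\sum_1^\infty\delta_j|x_j|^p\le C\Big\}. \tag{4.1}$$

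For this set we define $A_n=(C/(n\delta_n))^{1/p}$, and again $\beta_n=n^{3/2}\lambda_n^2A_n^2$. The following collects Fan's Assumptions B, C and D.

**Assumption B.**

i) The sequences $\lambda_n$ and $\delta_n$ are positive and nondecreasing. For some $c_0>0$, $\Lambda_n>c_0n\lambda_n$ and $\sum_1^n\delta_j>c_0n\delta_n$.

ii) The sequence $n^{4/p-1}\delta_n^{4/p}$ increases to infinity, and $\beta_n$ has a limit in $[0,\infty]$.

iii) If $p=2$, then $\lambda_n/\delta_n$ is nonincreasing, and $\max_{j\le n}\lambda_j^2/\delta_j=O(\beta_n)$ when $\lambda_n^2/\delta_n$ is unbounded.

iv) If $p>2$ and $s=p/(p-2)$, then $\sum_n^\infty(\lambda_j\delta_j^{-2/p})^s=O\big(n(\lambda_n\delta_n^{-2/p})^s\big)$, and $\sum_1^n(\lambda_j^2\delta_j^{-2/p})^s=O(\beta_n^s)$ when $\beta_n\to\infty$.

In iii), Fan writes "tends to infinity" where we write "is unbounded". His proof uses our version, and Remark 1 shows that the change is necessary.

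**Theorem 3** (Fan's Theorems 4 and 5). *Let $\Sigma$ be given by (4.1), and let Assumption B hold. Fix $c>0$, and let $n=n_\sigma$ be the greatest integer with $n^{4/p-1}\delta_n^{4/p}\sigma^4<c$. Then, as $\sigma\to0$,*

$$R^*\ \asymp\ \sup_{x\in\Sigma}E_x(q_n-Q(x))^2\ \asymp\ \begin{cases}\sigma^2,&\text{if }\lim_j\beta_j<\infty,\\ n\lambda_n^2\sigma^4,&\text{if }\lim_j\beta_j=\infty.\end{cases}$$

## 5. Comparison with the testing proofs

Fan expands the log likelihood ratio of the hypercube mixture and proves a central limit theorem under each hypothesis. For the term $\sigma^2$ he quotes a one-dimensional bound from his dissertation.

The shortest earlier route known to us replaces the limit theorems by Ingster's second moment method (see Ingster and Suslina (2003)). Its steps are:

i) put independent random signs on $n$ coordinates of size $l$, and form the likelihood ratio $L$ of the mixture;

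ii) compute $E_0L^2=\cosh^n(l^2/\sigma^2)$, and choose $n$ and $l$ so that it stays bounded;

iii) convert this into a risk bound, by a reduction to testing (Tsybakov (2009, Theorem 2.15)) or by the inequality of Brown and Low (1996);

iv) obtain the term $\sigma^2$ from a two-point argument away from the origin.

Collier, Comminges and Tsybakov (2017, section 7) follow a plan of this kind for $\sum x_j^2$ on sparse classes.

Theorem 1 replaces all four steps by the derivative tests at one point and Bessel's inequality. There are no alternatives to construct and no distance between distributions to bound. The first derivative produces the term of (3.1) in $\sigma^2$, the second derivative produces the term in $\sigma^4$, and the boundary produces the bias. No balance between $n$, $a$ and $\sigma$ is required, so the same lines apply to every rectangle at every noise level.

The testing method keeps one advantage: it applies directly to other losses and other symmetric functionals.

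## 6. Further remarks

**Remark 1.** Theorem 3 fails if the bound in Assumption B iii) is required only when $\lambda_n^2/\delta_n\to\infty$. Take $p=2$, $C=1$, $\delta_n=n^4$ and $\lambda_n=n^2h_n$, where $h_1=1$ and

$$h_n=\min(n/N,\ N^3/n)\quad\text{for }N\le n\le N^3,\qquad N=2,\,2^3,\,2^9,\dots$$

Then $nh_n$ is nondecreasing, $h_n/n$ is nonincreasing, and $\beta_n=\sqrt n\,h_n^2\to\infty$. So i), ii) and the monotonicity in iii) hold. The ratio $\lambda_n^2/\delta_n=h_n^2$ equals $1$ infinitely often, so the weaker requirement is vacuous.

When $n_\sigma=N^3$, we have $\sigma\asymp N^{-27/4}$, and the stated rate is of order $N^{3/2}\sigma^2$. But (2.3) with $k=N^2$, $l=N^{-4}$ and $\lambda_k=N^5$ shows that $R^*$ is at least of order $N^2\sigma^2$.

**Remark 2.** Our proof bypasses Fan's probability bound for symmetric functionals (his Theorems 1 and 3). For completeness, here is his testing argument, shortened so that only the null distribution is needed.

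Let $G$ be invariant under sign changes of the coordinates, with $G(0)=0$. Let $\Sigma$ contain $0$ and $\{-l,l\}^n$, where $n\to\infty$ and $\sqrt n\,l^2\le c\sigma^2$. Put $r=|G(l,\dots,l,0,\dots)|/2$. The claim is that, uniformly in $T$,

$$\sup_{x\in\Sigma}P_x\{|T-G(x)|\ge r\}\ge\Phi(-c/\sqrt8)-o(1),$$

where $\Phi$ is the standard normal distribution function.

Put $\tau=l/\sigma$. Under $P_0$, the uniform mixture $\bar P$ over the vertices has likelihood ratio $L=\prod_1^ne^{-\tau^2/2}\cosh(\tau z_j)$. Twice the supremum is at least $P_0\{|T|\ge r\}+\bar P\{|T|<r\}\ge E_0\min(1,L)$. Since $\log\cosh v\ge v^2/2-v^4/12$,

$$\log L\ge\frac{\tau^2}2\sum_1^n(z_j^2-1)-\frac{\tau^4}{12}\sum_1^nz_j^4.$$

Along any subsequence on which $\sqrt n\tau^2\to h\le c$, the right side converges in law to $W\sim N(-h^2/4,h^2/2)$. The claim follows from $E\min(1,e^W)=2\Phi(-h/\sqrt8)$.

## 7. Discussion

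Theorem 1 also gives a bound that needs no regularity conditions.

**Proposition 1.** *For every $\sigma>0$ and every hyperrectangle (1.3) with $\sum\lambda_jA_j^2<\infty$,*

$$R^*\le\inf_{S\ \mathrm{finite}}\ \sup_{x\in\Sigma}E_x(q_S-Q(x))^2\le272\,R^*.$$

Thus Assumption A is needed only to identify a good set $S$ and to evaluate its risk. We have not tried to optimize the constant. Donoho, Liu and MacGibbon (1990) proved a comparison of this type for estimating $x$ itself, and Donoho and Nussbaum (1990) studied the best quadratic estimators of $Q$ and their rate optimality.

## 8. Proofs

**Proof of Lemma 1.** Integrate out $y_{n+1},y_{n+2},\dots$, whose law does not depend on $x\in\mathbb R^n$. This exhibits $g$ as the convolution of a bounded function with the $N(0,\sigma^2I_n)$ density. So $g$ is smooth, and differentiating the density gives

$$\sigma\,\partial_jg(x)=E_x[Tz_j],\qquad\sigma^2\,\partial_j^2g(x)=E_x[T(z_j^2-1)].$$

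The $2n$ variables $z_j$ and $(z_j^2-1)/\sqrt2$ are centered and orthonormal. Apply Bessel's inequality to $T-g(x)$. ∎

**Proof of Theorem 2.** As $\sigma\to0$, $n=n_\sigma\to\infty$. By the minimality of $n$ and Assumption A i),

$$\sqrt nA_n^2\le c\sigma^2<\sqrt{n-1}\,A_{n-1}^2=O(\sqrt nA_n^2).$$

Together with $\Lambda_n\asymp n\lambda_n$, this gives

$$\sqrt nA_n^2\asymp\sigma^2,\qquad\Lambda_n^2A_n^4\asymp\sigma^4\Lambda_n^2/n\asymp\sigma^2\beta_n. \tag{8.1}$$

*Lower bound.* The $A_j$ are positive and eventually decrease to $0$. So for small $\sigma$ we have $A_n=\min_{j\le n}A_j$, and $\Sigma$ contains $[0,A_n]^n$. By (2.2),

$$\Lambda_nA_n^2\le(16+\sqrt2\,c)\sqrt{R^*}.$$

By (2.3), with $l=A_k$ for a fixed $k$ such that $\lambda_k>0$, we also have $\sigma^2=O(R^*)$.

*Upper bound.* We bound the three terms of (3.1) for $q_n$, using $|x_j|\le A_j$.

The first is $O(\Lambda_n^2A_n^4)$ by Assumption A ii).

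The second is $O(\sigma^2(1+\beta_n))$. If $\beta_j$ is unbounded, this is assumed. Otherwise the series $\sum\lambda_j^2A_j^2=\sum\beta_jj^{-3/2}$ converges.

The third is $O(\sigma^4\Lambda_n^2/n+\sigma^2)$ by Lemma 2 and (8.1).

By (8.1), each of these is $O(\sigma^2+\Lambda_n^2A_n^4)$. ∎

**Proof of Lemma 2.** Put $v_j=\Lambda_j^2/j$. Since $\Lambda_{j-1}\sim\Lambda_j\sim dj\lambda_j$,

$$v_j-v_{j-1}=\frac{\lambda_j(\Lambda_j+\Lambda_{j-1})}j-\frac{\Lambda_{j-1}^2}{j(j-1)}=(2d-d^2+o(1))\lambda_j^2.$$

*Case I: $d\ne2$.* For large $j$ we have $\lambda_j^2\le2(v_j-v_{j-1})/(2d-d^2)$. Summing gives $\sum_1^n\lambda_j^2=O(v_n+1)$. This suffices because $\sqrt nA_n^2\to0$.

*Case II: $d=2$.* Here $\log(\Lambda_j/\Lambda_{j-1})\sim1/(2j)$. Hence $\Lambda_n=n^{1/2+o(1)}$, $\lambda_n=n^{-1/2+o(1)}$ and $\sum_1^n\lambda_j^2=n^{o(1)}$.

By Assumption A ii), the tails $t_j=\sum_{i\ge j}\lambda_iA_i^2$ satisfy $t_j\le Kj(t_j-t_{j+1})$ for some $K>0$ and all large $j$. Thus $t_{j+1}\le(1-1/(Kj))t_j$, and so $t_j=O(j^{-1/K})$.

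With $m=\lfloor n/2\rfloor$, monotonicity gives $A_n^2\sum_m^n\lambda_j\le t_m$ for large $n$. It follows that $\sqrt nA_n^2\le n^{-1/K+o(1)}$, and therefore $\sqrt nA_n^2\sum_1^n\lambda_j^2\to0$. ∎

**Proof of Theorem 3.** Assumption B i) gives $c_0(n+1)\delta_{n+1}<n\delta_n+\delta_{n+1}$, so $\delta_{n+1}=O(\delta_n)$. For $n=n_\sigma$ we therefore have $n^{4/p-1}\delta_n^{4/p}\sigma^4\asymp1$, which says that $\sqrt nA_n^2\asymp\sigma^2$. Also $\Lambda_n\asymp n\lambda_n$, so (8.1) holds. Since $\beta_j$ has a limit, the stated rate is of order $\sigma^2(1+\beta_n)\asymp\sigma^2+\Lambda_n^2A_n^4$ in both cases.

The set $\Sigma$ contains $[0,A_m]^m$ for every $m$. The lower bound follows from (2.2) with $l=A_n$ and from (2.3) with $k=1$, $l=A_1$.

The third term of (3.1) is at most $2n\lambda_n^2\sigma^4=O(\sigma^2\beta_n)$. It remains to show that, uniformly on $\Sigma$,

$$\sum_{j>n}\lambda_jx_j^2=O(n\lambda_nA_n^2),\qquad\sum_{j\le n}\lambda_j^2x_j^2=O(1+\beta_n). \tag{8.2}$$

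For $p=2$, these sums are at most $C\lambda_n/\delta_n=n\lambda_nA_n^2$ and $C\max_{j\le n}\lambda_j^2/\delta_j$. So (8.2) follows from Assumption B iii).

For $p>2$, Hölder's inequality gives

$$\sum w_jx_j^2\le C^{2/p}\Big(\sum(w_j\delta_j^{-2/p})^s\Big)^{1/s}\qquad(w_j\ge0).$$

Assumption B iv) then yields the first bound in (8.2), and also the second when $\beta_j\to\infty$. When $\beta_j$ is bounded, $\lambda_j^2\delta_j^{-2/p}=O(j^{-1/s-1/2})$, and the $s$th powers of these numbers are summable. ∎

**Proof of Proposition 1.** The first inequality is trivial. For the second, apply Theorem 1 with $a=(A_1,\dots,A_n)$ and $R>R^*$. By (2.1) and (3.1), the resulting estimator $q_S$ has risk at most

$$\Big(16\sqrt R+\sum_{j>n}\lambda_jA_j^2\Big)^2+16R$$

on $\Sigma$. Let $n\to\infty$ and $R\downarrow R^*$. ∎
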